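# Competitive RL with Partial Observation and a Hidden Opponent: Posterior Sampling and the Minimax Regret Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in zero-sum partially observable Markov games when the learner sees only its own observations, actions and rewards. Regret of order $\sqrt T$ with polynomial prefactors is known when the state is visible. It is also known when the observations are revealing and the opponent's actions are visible. We settle the case in which the learner's observations are revealing and the opponent's actions are hidden.

Our first benchmark is the security value, which the learner can guarantee even against an opponent who sees the state. For games with $S$ latent states, we give a model-based posterior sampling algorithm with regret $\tilde O(T^{(S+1)/(S+3)})$ and a polynomial prefactor. We prove that this exponent is optimal among bounds with polynomial prefactors, for every $S\ge2$. Exponentially many episodes in $S$ are needed even when the observation equals the state with probability $0.99$. Our second benchmark is the Nash value of the game in which the opponent shares the learner's observations. For it, no exponent below $1$ is possible, already with two states and the same accuracy.

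## 1 Introduction

An agent in a competitive environment usually lacks two kinds of information. It observes the state imperfectly, and it does not see what its opponent does. The theory of competitive reinforcement learning (RL) has overcome each obstacle separately.

For partially observable Markov games (POMGs), the standard assumption is that observations are *revealing*: the law of the observation determines the law of the state in a stable way. Under this assumption, Liu et al. (2022) and Qiu et al. (2023) give sample-efficient algorithms against adversarial opponents, by optimistic maximum likelihood and by posterior sampling respectively. Both evaluate likelihoods that contain the opponent's actions. When the state is visible, those actions are not needed (Tian et al., 2021), and $\sqrt T$ regret is attainable without them (Liu et al., 2026b). This leaves the following question.

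> *How fast can an agent learn a revealing POMG from its own observations, actions and rewards alone?*

The two approaches do not combine directly. Without the opponent's actions, a model assigns no likelihood to the learner's data. Without the state, a Bellman inequality holds only on average over the next observation. Moreover, the opponent controls the learner's belief, and can use it to carry information through the whole episode.

**Contributions.** We answer the question with three results.

**(1)** We give a model-based posterior sampling algorithm with regret $\tilde O(T^{(S+1)/(S+3)})$ against the security value. Its prefactor is polynomial in the horizon, the size of the game, the inverse revealing parameter and the log-cardinality of the model class (Theorem 1).

**(2)** We prove that this exponent is optimal for every $S\ge 2$. We also show that observation noise $\rho$, however small, forces regret $\rho T/\mathrm{poly}(S)$ for all $T\le 2^S$ (Theorem 2).

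**(3)** When the players share their observations, as in Qiu et al. (2023), the Nash value can exceed the security value. We show that regret against it can be $\rho T/\mathrm{polylog}(T)$ in two-state games of size $O(\log T)$ (Theorem 3).

The table lists the optimal exponent of $T$ among bounds with polynomial prefactors.

| Learner's observation | Opponent's actions | Benchmark | Exponent |
|---|---|---|---|
| the state | hidden | Nash (= security) | $1/2$ (Liu et al., 2026b) |
| revealing | visible | Nash | $1/2$ (Qiu et al., 2023) |
| revealing | hidden | security | $(S+1)/(S+3)$ (this paper) |
| revealing | hidden | Nash | $1$ (this paper) |

**Related Works.** Liu et al. (2022, Theorem 11) prove an exponential lower bound for a learner who sees neither the opponent's actions nor her observations. Their theorem requires only the *joint* observation to be revealing. In ours, the learner's own observation is revealing and the opponent has no private observation. Treating a POMG as an extensive-form game gives $\sqrt T$ regret with a prefactor exponential in the horizon (Kozuno et al., 2021). Arora (2026) studies policy regret in POMGs against structured adversaries. Liu et al. (2026a) study hidden opponents with visible states, and Appel and Kosoy (2025) develop a general framework for set-valued models.

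The closest work to our algorithm is Liu et al. (2026b). They keep global weights on candidate value tables, reweight them at each state, and balance the resulting drift against the second-order cost of learning. We adopt that scheme. Our additions are a system of artificial nodes that replaces the states, a rule for moving between nodes, and a reweighting by upper level sets.

Several other ingredients are known:

- Optimism is added to the posterior as in feel-good Thompson sampling (Zhang, 2022), and importance weights are used as in EXP4 (Auer et al., 2002).
- Values are represented by functions of the observation, as in Uehara et al. (2022).
- The recursion for the security value is that of one-sided games (Horák et al., 2017). The language of promised payoffs comes from Abreu et al. (1990).
- Our node count reflects the polytope approximation rate of Dudley (1974), which Fishelson et al. (2025) use for swap regret.
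- The last step of Theorem 2 resembles lower bounds for ReLU bandits (Dong et al., 2021). Theorem 3 uses the scoring rule of Brier (1950).

**Notations.** We write $x_+=\max\{x,0\}$, $|x|$ for the Euclidean norm, $e_i$ for a coordinate vector, and $\sigma_S$ for the $S$-th singular value. The notation $\tilde O$ hides logarithmic factors.

## 2 Problem Setup

**Partially Observable Markov Game.** A game has finite sets of states, observations, learner actions and opponent actions, of sizes $S\ge2$, $O$, $A$ and $B$. It has a horizon $H$ and a finite reward set $\mathcal R\subset[0,1]$.

An episode starts at $s_1\sim\mu_1$. At step $h$, an observation $o_h\sim\mathbb O_h(\cdot|s_h)$ is drawn and the players simultaneously choose $a_h$ and $b_h$. Then $(r_h,s_{h+1})\sim\mathbb P_h(\cdot|s_h,a_h,b_h)$. The learner sees only $o_h,a_h,r_h$. Its policy $\pi$ maps its own history to a distribution over actions. We write $V^{\pi,\nu}$ for the expected total reward against an opponent policy $\nu$.

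**Revealing Observations.** For $\alpha\in(0,1]$, the game is *$\alpha$-revealing* if every $O\times S$ matrix $\mathbb O_h$ has $\sigma_S(\mathbb O_h)\ge\alpha$. A basic example is the *$\rho$-noisy sensor*
$$\mathbb O(o|s)=(1-\rho)\mathbf 1\{o=s\}+\rho/S,$$
which is $(1-\rho)$-revealing.

**Nash Value and Security Value.** An *observation-based* opponent sees the learner's history, including $o_h$, and her own past actions. A *state-aware* opponent also sees $s_1,\dots,s_h$. Define
$$V^{\rm Nash}=\max_\pi\min_{\nu\text{ observation-based}}V^{\pi,\nu},\qquad V^{\rm sec}=\max_\pi\min_{\nu\text{ state-aware}}V^{\pi,\nu}.$$
Then $V^{\rm sec}\le V^{\rm Nash}$, with equality when the state is visible.

Let $\pi$ be a policy that starts at step $h$, and let $\pi^{o,a,r}$ be its continuation after the first step. Let $w_h^\pi(s)$ be its worst-case remaining reward from $s_h=s$ against a state-aware opponent. Such an opponent faces a finite Markov decision process, so
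$$w_h^\pi(s)=\sum_o\mathbb O_h(o|s)\min_b\sum_{a,r,s'}\pi(a|o)\,\mathbb P_h(r,s'|s,a,b)\big[r+w_{h+1}^{\pi^{o,a,r}}(s')\big],\tag{1}$$
with $w_{H+1}=0$. Also $V^{\rm sec}=\max_\pi\langle\mu_1,w_1^\pi\rangle$.

**Online Interaction and Regret.** The learner plays $T$ episodes. The opponent may use everything that has already happened, but not the random draws that produce the learner's current action. For $\bullet\in\{\rm sec,Nash\}$, let
$$\mathrm{Reg}^\bullet(T)=TV^\bullet-\mathbb E\sum_{t=1}^T\sum_{h=1}^Hr_h^t.$$

**Function Approximation.** The learner is given a finite class $\mathcal F$ of $\alpha$-revealing models $f=(\mu^f_1,\mathbb O^f,\mathbb P^f)$. We write $w_h^{f,\pi}$ for (1) in the model $f$.

**Assumption 1 (Approximate realizability).** Some $f^\circ\in\mathcal F$ has each of its distributions $\mu_1$, $\mathbb O_h(\cdot|s)$ and $\mathbb P_h(\cdot|s,a,b)$ within $\ell_1$-distance $1/T$ of the true one.

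## 3 Model-Based Posterior Sampling for the Hidden-Opponent Setting

The algorithm samples a fresh model at every step. Each sampled model leaves a promise about future reward, and the next model is selected so as to honor it. We use the parameters
$$d=S-1,\quad R=\frac{H\sqrt{SO}}\alpha,\quad G=7Rd,\quad \Lambda=G\big(7O^2+\sqrt{HA\ln|\mathcal F|}\big),\quad \varepsilon=\Lambda T^{-2/(S+3)}.$$
We assume $\varepsilon\le1$, since otherwise Theorem 1 holds for any algorithm.

**Promises.** For a set $J$ of $d$ observations, let $\phi_J(o)=(\mathbf 1\{o=j\})_{j\in J}$. A *promise on $J$* is a function
$$g(o)=c+\langle\theta,\phi_J(o)\rangle,\qquad c\in\mathbb R,\quad\theta\in[-R,R]^J.$$
It is *backed* by $\pi$ in model $f$ at step $h$ if $\sum_o\mathbb O_h^f(o|s)g(o)\le w_h^{f,\pi}(s)$ for all $s$. It is *exact* if equality holds for all $s$.

By Lemma A.1, each triple $(f,h,\pi)$ has an exact promise, and we fix one. At step $H+1$ we use $0$. Let $g^f$ be the exact promise of a policy attaining the security value of $f$.

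**Nodes.** Let $k=\lceil\sqrt{Rd/\varepsilon}\rceil$. A *node* is a pair $m=(J,u)$ with $u\in(k^{-1}\mathbb Z\cap[-1,2])^J$. Let $N$ be the number of nodes, and set
$$\lambda=\varepsilon/N,\qquad \eta=\lambda/(24H^2G^2A).$$
The node scores a promise on $J$ by
$$\Phi_u(g)=c+\langle\theta,u\rangle-|\theta|^2/(2R).$$

Let $\Phi_{h,m}(f)$ be the largest score of a promise on $J$ backed in $f$ at step $h$. The zero promise is always backed, so $\Phi_{h,m}(f)\ge0$, and the maximum is attained by compactness. Fix a maximizer $g^f_{h,m}$ and a policy $\pi^f_{h,m}$ that backs it. Write $g^{f,o,a,r}_{h,m}$ for the exact promise of that policy's continuation after $(o,a,r)$.

**Local Posteriors.** Let $p$ be the current distribution on $\mathcal F$. Set $D_{H+1}=0$. For $h=H,\dots,1$, define
$$Q_{h,m}(f)=\Phi_{h,m}(f)-D_{h+1}(f),\qquad v_{h,m}=\max_\ell\Big\{\ell-\frac{\lambda}{p(Q_{h,m}\ge\ell)}\Big\},\tag{2}$$
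where $\ell$ ranges over the values of $Q_{h,m}$. Let $E_{h,m}=\{f:Q_{h,m}(f)\ge\ell\}$ for a maximizing $\ell$. Then put
$$\hat g_{h,m}=\mathbb E_{f\sim p(\cdot|E_{h,m})}\big[g^f_{h,m}-D_{h+1}(f)\big]-\frac\lambda{p(E_{h,m})},\tag{3}$$
$$D_h(f)=D_{h+1}(f)+\max_m\big(Q_{h,m}(f)-v_{h,m}\big)_+.\tag{4}$$
Thus a node samples among the models most optimistic about it, and pays a penalty if their mass is small. The quantity $D_h(f)$ bounds how much of a promise made by $f$ the nodes may fail to honor.

**Feedback.** Suppose step $h$ is played at node $m$. Let $E=E_{h,m}$ and $\bar\pi(\cdot|o)=\mathbb E_{f\sim p(\cdot|E)}\pi^f_{h,m}(\cdot|o)$. In place of a log-likelihood, we use an importance-weighted Bellman residual:
$$\Delta_h(f)=r_h+g^{f,o_h,a_h,r_h}_{h,m}(o_{h+1})-g^f_{h,m}(o_h),$$
$$L_h(f)=\frac{\mathbf 1\{f\in E\}}{p(E)}\Big[G-\frac{\pi^f_{h,m}(a_h|o_h)}{\bar\pi(a_h|o_h)}\big(G-\Delta_h(f)\big)\Big].\tag{5}$$
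The optimism term is $L_0(f)=g^f(o_1)$.

> **Algorithm 1 (Posterior Sampling with a Hidden Opponent).** Let $p$ be uniform on $\mathcal F$. In each episode:
>
> 1. Compute (2)–(4). Draw $f_0\sim p$ and set $g_1=g^{f_0}$.
> 2. For $h=1,\dots,H$:
>    - Draw a node $m_h$ from a distribution $\kappa$ that maximizes $\min_o\{\sum_m\kappa(m)\hat g_{h,m}(o)-g_h(o)\}$.
>    - Observe $o_h$. Draw $f_h\sim p(\cdot|E_{h,m_h})$ and play $a_h\sim\pi^{f_h}_{h,m_h}(\cdot|o_h)$.
>    - Observe $r_h$ and set $g_{h+1}=g^{f_h,o_h,a_h,r_h}_{h,m_h}$.
> 3. Multiply $p(f)$ by $\exp(\eta\sum_{h=0}^HL_h(f))$ and normalize.

### 3.1 Regret Analysis for the Hidden-Opponent Setting

**Theorem 1.** *Under Assumption 1 and against every opponent, Algorithm 1 satisfies*
$$\mathrm{Reg}^{\rm sec}(T)\le(27+\ln T)\,H\Lambda\,T^{\frac{S+1}{S+3}}=\tilde O\Big(\frac{H^2S^{3/2}O^{1/2}}{\alpha}\big(O^2+\sqrt{HA\ln|\mathcal F|}\big)\,T^{\frac{S+1}{S+3}}\Big).$$

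This covers all $\alpha$-revealing games of given sizes. Such a game has $n=S+HSO+HS^2AB|\mathcal R|$ parameters in $[0,1]$, and $S\le O$. Divide $[0,1]^n$ into cubes of side $1/(TO|\mathcal R|)$. Keep one $\alpha$-revealing model from each cube that contains one. The resulting class satisfies Assumption 1, with $\ln|\mathcal F|\le n\ln(TO|\mathcal R|)$.

## 4 Lower Bounds for the Hidden-Opponent Setting

In every lower bound, the opponent uses one observation-based policy in all episodes. The learner may know the whole game except the reward at the last step. The symbol $c_0$ denotes an absolute positive constant.

### 4.1 Regret Against the Security Value

**Theorem 2.** *Let $T\ge1$. For every algorithm, the following games and opponents exist, each with $H\le3S+\log_2T$.*

*(a) For $S\ge2$, there is an $S$-state game with $\alpha=1/(16H)$, $O=S+1$, $A=S+2$, $B=2$ and rewards in $\{0,\frac12,1\}$, on which*
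$$\mathrm{Reg}^{\rm sec}(T)\ge\frac{c_0}{S^2H^2}\,T^{\frac{S+1}{S+3}}.$$

*(b) For $S\ge3$ and $\rho\in(0,\frac12]$, there is an $S$-state game with the $\rho$-noisy sensor, $A\le4S^2$, $B\le8S^3$ and binary rewards, on which*
$$\mathrm{Reg}^{\rm sec}(T)\ge\frac{c_0\,\rho}{S^5H^2}\,T^{\frac{S}{S+2}}.$$
*In particular, the regret is $\Omega(\rho T/S^7)$ whenever $T\le2^S$.*

For fixed $S$, the sizes and $1/\alpha$ in part (a) are $O(\log T)$. Together with Theorem 1, this determines the exponent.

**Corollary (Minimax exponent).** *Fix $S\ge2$ and consider all $\alpha$-revealing games with $S$ states and rewards in $\{0,\frac12,1\}$. A bound $\mathrm{Reg}^{\rm sec}(T)\le C(HABO/\alpha)^CT^e$, with $C$ depending on $S$ and $e$, is attainable for every $e>\frac{S+1}{S+3}$ and for no $e<\frac{S+1}{S+3}$.*

### 4.2 Regret Against the Nash Value

**Theorem 3.** *Let $T\ge1$, $\rho\in(0,\frac12]$ and $n=\lceil18\ln(2T)\rceil$. For every algorithm, there are an opponent and a two-state game with the $\rho$-noisy sensor, $H=n+1$, $A=4$, $B=4n$ and binary rewards, on which*
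$$\mathrm{Reg}^{\rm Nash}(T)\ge c_0\,\rho\,T/n^5.$$

**Remark.** Earlier work on POMGs takes the reward to be a known function of the observation and, possibly, the actions. To put our games in that form, append the latest reward to both the state and the observation, and add a final step. This multiplies $S$ and $O$ by $|\mathcal R|\le3$ and preserves $\alpha$. Hence the polynomial guarantee of Qiu et al. (2023) for revealing POMGs cannot hold without access to the opponent's actions.

## 5 Theoretical Analysis

We outline the proofs here. Complete proofs are in Appendices A–D.

**Proof Sketch of Theorem 1.** The true model has nonnegative expected residuals at every node, whatever the opponent does. Its expected score is therefore at least $V^{\rm sec}$. The average score under $p$ equals the learner's reward plus the gaps between consecutive promises.

Randomized rounding to the grid of nodes has only a second-order error. So a mesh of order $\sqrt\varepsilon$ suffices, and $N$ is of order $\varepsilon^{-(S-1)/2}$. The penalty in (3) pays for the variance of (5). Up to polynomial and logarithmic factors, the regret is $N/\varepsilon+\varepsilon T$.

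**Proof Sketch of Theorem 2.** The learner's actions steer its belief to a point $x$ of a fine grid. Its total payoff is proportional to $\Delta^2-|x-x^*|^2$, where $\Delta$ is the mesh and $x^*$ is secret. The opponent gives away reward to raise every negative value to zero. This erases all information about $x^*$ except at $x^*$ itself.

In part (b), the belief must also survive nearly perfect observations. In a single-agent problem, such observations make the belief forget the distant past (Golowich et al., 2023). Here the opponent chooses the law of the next state, and a side bet forces her to restore the information that the observation removed.

**Proof Sketch of Theorem 3.** An opponent who cannot see the state holds a private belief about it. With two states, this belief is a real number that can encode a long message. A scoring rule makes her report the message truthfully at each step. The game uses it to check one hidden coordinate of the learner's action sequence, and she masks the outcome.

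**Discussion.** The exponents refer to bounds polynomial in the horizon, and the hard games have horizon growing like $\log T$. For the $\rho$-noisy sensor specifically, our bounds place the exponent between $S/(S+2)$ and $(S+1)/(S+3)$. We have not optimized the prefactors, and Algorithm 1 is not computationally efficient.

# Appendix

Appendix B uses the notation of Section 3. Parameters in the other appendices are defined locally.

## A Technical Lemmas for Main Theorems

**Lemma A.1.** *If $\sigma_S(\mathbb O)\ge\alpha$ and $w\in[0,H]^S$, then some promise $g$ satisfies $\sum_o\mathbb O(o|s)g(o)=w(s)$ for all $s$.*

*Proof.* The minimum-norm solution of $\mathbb O^\top z=w$ has $|z|\le H\sqrt S/\alpha$, so $\|z\|_1\le R$.

Modulo constant vectors, the rows $\mathbb O(o|\cdot)$ span a space of dimension $S-1$. Choose $S-1$ rows, indexed by $J$, with the largest absolute determinant in that space. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, each row equals a constant vector plus $\sum_{j\in J}t_{oj}\mathbb O(j|\cdot)$ with $|t_{oj}|\le1$.

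Hence $w=c\mathbf 1+\sum_{j\in J}\theta_j\mathbb O(j|\cdot)$, where $\theta_j=\sum_oz_ot_{oj}\in[-R,R]$. ∎

For the $\rho$-noisy sensor, define
$$\omega(s,o)=\frac1{S\,\mathbb O(o|s)}\in(0,1/\rho].$$

**Lemma A.2.** *Let $\rho\in(0,\frac12]$, $s\sim\mu$ and $o\sim\mathbb O(\cdot|s)$. Let $P(o)$ be the law of $o$, and let $F$ be a function of the state.*

*(i) For each $o$, $\mathbb E[\omega(s,o)F(s)\mid o]=\mathbb E_\mu[F]/(SP(o))$.*

*(ii) Suppose the numbers $\mu(s)F(s)$ are negative and within a factor $3$ of each other. Then $\mathbb E[\omega(s,\hat o)F(s)\mid o]\le\mathbb E[\omega(s,o)F(s)\mid o]$ for all $o,\hat o$.*

*Proof.* Part (i) is Bayes' rule. For (ii), let $\hat o\ne o$ and $K=1+(1-\rho)S/\rho\ge3$. The left side minus the right side, multiplied by $SP(o)$, is
$$\sum_s\mu(s)F(s)\Big(\frac{\mathbb O(o|s)}{\mathbb O(\hat o|s)}-1\Big)=\frac{K-1}K\big[K\mu(o)F(o)-\mu(\hat o)F(\hat o)\big]\le0.\qquad∎$$

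A *feedback process* specifies the law of each observation and reward given the learner's preceding history in the episode. A game and a fixed opponent policy induce a feedback process.

**Lemma A.3.** *Let $\mathcal X$ be a finite set with $|\mathcal X|\ge8$, and let $0<\epsilon\le\sqrt{|\mathcal X|/(2500T)}$. Give each learner history ending at $a_H$ at most one label from $\mathcal X$. Fix a reference feedback process in which every policy earns at most $V_0$. Suppose that each $x\in\mathcal X$ has a game and an opponent with two properties:*

*(P1) $V^{\rm sec}\ge V_0+\epsilon$.*

*(P2) The induced feedback process differs from the reference only in the last reward after histories labelled $x$. There, both rewards are Bernoulli, with means in $[\frac1{16},\frac{15}{16}]$ that differ by at most $2\epsilon$.*

*Then every algorithm has $\mathrm{Reg}^{\rm sec}(T)\ge\epsilon T/2$ for some $x$.*

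*Proof.* Let $N_x$ count the episodes labelled $x$. Write $\mathbb E_0$ for expectation under the reference and $\mathbb E_x$ for expectation in game $x$.

The Bernoulli laws in (P2) have KL divergence at most $(2\epsilon)^2\cdot256/15\le70\epsilon^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_xN_x\le\mathbb E_0N_x+T\sqrt{35\epsilon^2\,\mathbb E_0N_x}.$$
Choose $x$ with $\mathbb E_0N_x\le T/|\mathcal X|$. Then $\mathbb E_xN_x\le T/4$. By (P2), the total reward in game $x$ is at most $TV_0+2\epsilon\,\mathbb E_xN_x\le TV_0+\epsilon T/2$. Now apply (P1). ∎

## B Proof of Theorem 1

Since $3k+1\le7\sqrt{Rd/\varepsilon}$, we have $N\le(7O^2G/\varepsilon)^{d/2}\le(\Lambda/\varepsilon)^{d/2}$. Also $(\Lambda/\varepsilon)^{(d+4)/2}=T$. Therefore
$$\Lambda^2/\lambda=\Lambda^2N/\varepsilon\le\varepsilon T\le T.\tag{6}$$

In the next three lemmas, we fix an episode and condition on its start.

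**Lemma B.1.** *We have $|L_0|\le G$, $|\Delta_h|\le G$, $\lambda/p(E_{h,m})\le HG$ and $\mathbb E_{f\sim p}D_1(f)\le H\varepsilon(1+\ln T)$.*

*Proof.* Note that $R\ge H$. A backed promise has $c\le H+R$, and an exact one has $c\ge-R$. A maximizer $g^f_{h,m}$ has nonnegative score, so $c\ge-2Rd$. Thus all exact promises and maximizers are bounded by $3Rd$ in absolute value. This proves the first two claims, and gives $0\le\Phi_{h,m}\le4Rd\le G-1$.

Suppose $0\le D_{h+1}\le(H-h)G$. Taking the smallest $\ell$ in (2) gives $v_{h,m}\ge-(H-h)G-1$. Hence
$$Q_{h,m}-v_{h,m}\le\Phi_{h,m}-v_{h,m}\le(H-h+1)G.$$
By (4), $D_h=\max\{D_{h+1},\max_m(\Phi_{h,m}-v_{h,m})\}$, so the induction continues. At the maximizer in (2), we get $\lambda/p(E_{h,m})=\ell-v_{h,m}\le HG$.

The maximality in (2) also gives $p(Q_{h,m}\ge v_{h,m}+x)\le\lambda/x$ for all $x>0$. Therefore
$$\mathbb E_p(Q_{h,m}-v_{h,m})_+\le\int_0^{HG}\min\{1,\lambda/x\}\,dx\le\lambda(1+\ln T),$$
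because $HG/\lambda\le T$ by (6). Bound the maximum in (4) by a sum, and use $N\lambda=\varepsilon$. ∎

**Lemma B.2.** *If a promise $g$ is backed in $f$ at step $h$, then some distribution $\kappa$ over nodes satisfies*
$$\sum_m\kappa(m)\hat g_{h,m}(o)\ge g(o)-D_h(f)-\varepsilon\qquad\text{for all }o.$$

*Proof.* Let $g$ have parameters $(J,c,\theta)$. View every promise on $J$, and every $\hat g_{h,(J,u)}$, as an affine function of $q=\phi_J(o)$. By the minimax theorem, it suffices to find a suitable $\kappa$ separately for each $q\in[0,1]^J$.

Completing the square shows that every promise $g'$ on $J$ satisfies $g'(q)\ge\Phi_u(g')-\frac R2|q-u|^2$. So for $m=(J,u)$, equations (2)–(4) give
$$\hat g_{h,m}(q)\ge v_{h,m}-\tfrac R2|q-u|^2\ge\Phi_u(g)-D_h(f)-\tfrac R2|q-u|^2.$$

The point $z=q+\theta/R$ lies in $[-1,2]^J$. Round it randomly to a grid point $u$ with $\mathbb Eu=z$ and $\mathbb E|u-z|^2\le d/(4k^2)$. Then
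$$\mathbb E\,\Phi_u(g)=g(q)+\frac{|\theta|^2}{2R},\qquad\frac R2\,\mathbb E|q-u|^2\le\frac{|\theta|^2}{2R}+\frac{Rd}{8k^2}.$$
Since $Rd/k^2\le\varepsilon$, the law of $(J,u)$ is the required $\kappa$. ∎

Put $L=\sum_{h=0}^HL_h$ and $K=\sum_{h=1}^H\mathbb E[1/p(E_{h,m_h})]\ge1$.

**Lemma B.3.** *We have $\eta L\le1$, and*
$$\mathbb E\langle p,L\rangle\le\mathbb E\sum_hr_h+H\varepsilon(2+\ln T)-\lambda K,\tag{7}$$
$$\mathbb E\,L(f^\circ)\ge V^{\rm sec}-5HG/T-\lambda K/2,\tag{8}$$
$$\eta\,\mathbb E\langle p,L^2\rangle\le\lambda K/2.\tag{9}$$

*Proof.* Lemma B.1 and (5) give $L\le G+H^2G^2/\lambda\le1/\eta$.

Let $\mathcal H$ contain the past together with $m_h,s_h,o_h,b_h$. Write $m=m_h$ and $E=E_{h,m}$. Given $\mathcal H$, the action has law $\bar\pi(\cdot|o_h)$. So
$$\mathbb E[L_h(f)\mid\mathcal H]=\frac{\mathbf 1\{f\in E\}}{p(E)}\sum_a\pi^f_{h,m}(a|o_h)\,\mathbb E[\Delta_h(f)\mid\mathcal H,a_h=a].\tag{10}$$

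*Proof of (7).* Averaging (10) over $f\sim p$ gives $\mathbb E\langle p,L_h\rangle=\mathbb E\Delta_h(f_h)$. Also $\mathbb E\langle p,L_0\rangle=\mathbb Eg_1(o_1)$. Therefore
$$\mathbb E\langle p,L\rangle=\mathbb E\sum_hr_h+\sum_h\mathbb E\big[g_h(o_h)-g^{f_h}_{h,m_h}(o_h)\big].$$
The promise $g_h$ is backed in $f_{h-1}$. Given the past, $(m_h,f_h)$ is drawn independently of $o_h$. Hence Lemma B.2 and (3) give
$$\mathbb E\big[g_h(o_h)-g^{f_h}_{h,m_h}(o_h)\big]\le\varepsilon+\mathbb E\Big[D_h(f_{h-1})-D_{h+1}(f_h)-\frac\lambda{p(E_{h,m_h})}\Big].$$
The $D$ terms telescope to $\mathbb E_pD_1$. Lemma B.1 then gives (7).

*Proof of (8).* Take $f=f^\circ$ in (10), and average over $o_h,b_h$ given the past, $m_h$ and $s_h$. Suppose first that $o_h$, $(r_h,s_{h+1})$ and $o_{h+1}$ follow the kernels of $f^\circ$. The continuation promises are exact and $g^{f^\circ}_{h,m}$ is backed. So (1) shows that the expected residual is nonnegative for every response of the opponent.

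Replacing these three kernels by the true ones changes the expected residual by at most $3G/T$. By (6), this is at most $\lambda/2$. Thus $\sum_{h\ge1}\mathbb EL_h(f^\circ)\ge-\lambda K/2$.

Similarly, $\mathbb EL_0(f^\circ)$ is within $2G/T$ of the security value of $f^\circ$. For any pair of policies, the two trajectory laws are within $\ell_1$-distance $(2H+1)/T$. So that value is within $3H^2/T$ of $V^{\rm sec}$. This proves (8).

*Proof of (9).* We use $(x-y)^2\le x^2+y^2$ for $x,y\ge0$ in (5). This gives
$$\mathbb E[\langle p,L_h^2\rangle\mid\mathcal H]\le\frac{G^2}{p(E)}\Big[1+4\sum_{a:\bar\pi(a|o_h)>0}\frac{\mathbb E_{f\sim p(\cdot|E)}\,\pi^f_{h,m}(a|o_h)^2}{\bar\pi(a|o_h)}\Big]\le\frac{5G^2A}{p(E)}.$$
By Cauchy–Schwarz, $\mathbb E\langle p,L^2\rangle\le(H+1)(G^2+5G^2AK)\le12HG^2AK$. The choice of $\eta$ gives (9). ∎

**Completing the proof.** Since $e^y\le1+y+y^2$ for $y\le1$, the exponential weights update satisfies
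$$\sum_t\big(L^t(f^\circ)-\langle p^t,L^t\rangle\big)\le\frac{\ln|\mathcal F|}\eta+\eta\sum_t\langle p^t,(L^t)^2\rangle.$$
Take expectations and apply (7)–(9). The terms containing $K$ cancel, leaving
$$\mathrm{Reg}^{\rm sec}(T)\le\frac{\ln|\mathcal F|}\eta+H\varepsilon T(2+\ln T)+5HG.$$
By (6), the first term is at most $24H\Lambda^2/\lambda\le24H\varepsilon T$. The last is at most $H\varepsilon T$. Since $\varepsilon T=\Lambda T^{(S+1)/(S+3)}$, the theorem follows. ∎

## C Proof of Theorem 2

### C.1 A Steering Problem

Let $d=S-1$ in part (a) and $d=S-2$ in part (b). Let $k$ be the least integer with $k\ge3$ and $2^{k(d+4)}\ge T$. Put $\Delta=2^{-k}$ and $H=dk+1$. Then
$$H\le3S+\log_2T,\qquad \Delta^2\ge T^{-2/(d+4)}/64.$$

List the vectors $2^{-j}e_i\in\mathbb R^d$, for $1\le i\le d$ and $1\le j\le k$, as $v_1,\dots,v_{H-1}$. Controls $c_h\in\{0,1\}$ generate
$$x_1=0,\qquad x_{h+1}=x_h+c_hv_h.$$
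The endpoint $x_H$ ranges over the grid $\mathcal X=(\Delta\mathbb Z\cap[0,1))^d$.

Write $y_h=(1,x_h)$. Then $y_{h+1}=M_{h,c_h}y_h$ for the linear map $M_{h,c}(t,x)=(t,x+tcv_h)$. For a secret $x^*\in\mathcal X$, define
$$\zeta_{h,c}=-\frac{c}{3d}\big(|v_h|^2,\,2v_h\big),\qquad\xi=\frac1{3d}\big(\Delta^2-|x^*|^2,\,2x^*\big).$$
Both vectors have $\ell_1$-norm at most $1$. Expanding squares gives
$$\sum_{h<H}\langle\zeta_{h,c_h},y_h\rangle=-\frac{|x_H|^2}{3d},\qquad\langle\xi,y_H\rangle=\frac{|x_H|^2}{3d}+W,\qquad W:=\frac{\Delta^2-|x_H-x^*|^2}{3d}.\tag{11}$$
Here $|W|\le1/3$, and $W_+=\mathbf 1\{x_H=x^*\}\,\Delta^2/(3d)$.

In each part, we verify (P1) and (P2) with $\epsilon=\beta\Delta^2/(3d)$ for some $\beta\le1/100$. The numerical conditions of Lemma A.3 hold because $|\mathcal X|=\Delta^{-d}\ge8$ and $T\le\Delta^{-d-4}$. The lemma then gives
$$\mathrm{Reg}^{\rm sec}(T)\ge\frac{\beta}{384\,d}\,T^{\frac{d+2}{d+4}}.\tag{12}$$

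We encode vectors $z\in\mathbb R^{S-1}$ in distributions on the states $\{1,\dots,S\}$. Put
$$\mu[z](i)=\frac1S+z_i\quad(i<S),\qquad\mu[z](S)=\frac1S-\sum_iz_i.$$
Let $\psi(s)\in\mathbb R^{S-1}$ have entries $\mathbf 1\{s=i\}-1/S$. Then $|\mu[z](s)-1/S|\le\|z\|_1$, $\|\psi(s)\|_\infty\le1$ and $\mathbb E_{\mu[z]}\psi=z$.

### C.2 Proof of Part (a)

**The game.** Set
$$\alpha=\frac1{16H},\qquad\delta=\frac\alpha S,\qquad\beta=\frac{\alpha\delta}{100},\qquad p_h=(1-\alpha)^{2h-1}\ge\frac78.$$
Let $Y_h(s)=\big(1,\ \psi(s)/((1-\alpha)^{h-1}\delta)\big)$. Since $\|Y_h\|_\infty\le2/\delta$, we have $\beta\|Y_h\|_\infty/(\alpha p_h)\le1/32$.

The initial state is uniform. The observation is the state with probability $\alpha$, and is a blank symbol otherwise. So the game is $\alpha$-revealing. The learner plays a control $c\in\{0,1\}$ or *claims* a state $j$. The opponent plays $b\in\{0,1\}$. We describe the loss $1-r$.

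- A claim $j$ has loss $\mathbf 1\{s\ne j\}$ and moves the state to $j$.
- A control $c$ at step $h<H$ triggers an *alarm* with probability $\alpha$. The next state is then $1$, and the loss lies in $\{\frac12,1\}$ with mean $\frac34-\beta\langle\zeta_{h,c},Y_h(s)\rangle/(\alpha p_h)$.
- If that control triggers no alarm, the loss is $0$. The state is kept with probability $1-\alpha$, and otherwise redrawn from $\mu[(1-\alpha)^h\delta cv_h/\alpha]$.
- A control at step $H$ has a Bernoulli loss with mean $\frac18-\beta\langle\xi,Y_H(s)\rangle/p_H-\frac b{16}$.

Call step $h$ *quiet* if $o_1,\dots,o_h$ are blank and there has been no earlier alarm or claim. If the learner plays controls at all earlier quiet steps, then step $h$ is quiet with probability $p_h$. Blanks and alarms occur independently of the state. By induction, the state at a quiet step has law $\mu[(1-\alpha)^{h-1}\delta x_h]$, so $Y_h(s_h)$ has mean $y_h$.

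Put
$$\ell_0=\tfrac34\alpha\sum_{h<H}p_h+\tfrac18p_H<\tfrac14,\qquad V_0=H-\ell_0.$$

**Property (P1).** At quiet steps, play the controls that lead to $x^*$, and any control at step $H$. At the first step that is not quiet, the learner knows the state. It claims that state from then on, at no loss. The opponent can only reduce the loss. By (11), the expected loss is at most $\ell_0-\epsilon$.

**Property (P2).** At a quiet last step, the opponent plays $b=1$ with probability $16\beta(-W)_+/p_H$. A control then has mean loss
$$\frac18-\frac\beta{p_H}\Big(\frac{|x_H|^2}{3d}+W_+\Big).$$
At any other last step, a control has conditional mean loss in $[\frac3{32},\frac5{32}]$ under $b=0$. She mixes so that it equals $\frac3{32}$.

Define the reference process by deleting $W_+$. It does not depend on $x^*$. Label a history by $x_H$ if its last step is quiet and its last action is a control. Then (P2) holds, because $\beta W_+/p_H\le2\epsilon$.

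It remains to show that every policy loses at least $\ell_0$ in the reference process. It suffices to consider deterministic policies. If a policy plays controls at all quiet steps, its losses at those steps have mean exactly $\ell_0$, by (11). Otherwise it makes a claim at a quiet step. There, each state has probability at most $1/S+\delta d\le2/3$. The expected loss is then at least $\frac78\cdot\frac13>\ell_0$.

Equation (12), with $d=S-1$, proves part (a). ∎

### C.3 Proof of Part (b)

**The game.** Now $y_h\in\mathbb R^{S-1}$ and $\|y_h\|_1\le S$. Set
$$\delta=\frac1{8HS^2},\qquad\lambda=\frac\rho{48HS^2},\qquad\beta=\frac{\lambda\delta}2,\qquad V_0=\frac H2-2\lambda H.$$
The initial law is $\mu[\delta y_1]$.

A learner action is a triple $a=(\hat o,c,\theta)$. It consists of a reported observation, a control, and a bet $\theta\in\{\pm e_i\}\subset\mathbb R^{S-1}$. Thus $A=4S(S-1)$.

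An opponent action is a pair $b=(z,\gamma)$. Here $z\in\{\pm2\delta Se_i\}\subset\mathbb R^{S-1}$, and $\gamma\in\{0\}\cup\{(6A/\rho)e_a\}_a\subset\mathbb R^A$ is a gift. Thus $B\le8S^3$. By mixing, she can realize any means with $\|\bar z\|_1\le2\delta S$ and $\bar\gamma\in[0,6/\rho]^A$.

Define
$$m_h=\omega(s,\hat o)\big(\langle\theta,\psi(s)\rangle-4\big)+\langle\zeta_{h,c}-\theta,z\rangle+\gamma(a)\qquad(h<H),$$
$$m_H=\omega(s,\hat o)\big(\langle\xi,\psi(s)\rangle-4\big)+\gamma(a).$$
With $M_{H,c}=0$, the kernel is
$$\mathbb P_h(r,s'|s,a,b)=\tfrac12\,\mu[M_{h,c}z](s')+\frac{(2r-1)\lambda m_h}{2S},\qquad r\in\{0,1\}.\tag{13}$$
It is nonnegative, because $\|M_{h,c}z\|_1\le3\delta S\le1/(2S)$ and $|m_h|\le24S^2/\rho$. The reward has mean $(1+\lambda m_h)/2$, and the next state has law $\mu[M_{h,c}z]$.

**Property (P1).** Let $c_h$ and $x_h$ be the controls and path that lead to $x^*$. Put
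$$\xi_h=\frac1{3d}\big(\Delta^2-|x_h|^2,\,2x_h\big).$$
Then $\xi_H=\xi$ and $\|\xi_h\|_1\le1$. Expanding $|x_{h+1}-c_hv_h|^2$ gives
$$\xi_h=\zeta_{h,c_h}+M_{h,c_h}^\top\xi_{h+1}.$$

The learner reports $\hat o=o_h$, plays $c_h$, and draws $\theta$ with mean $\xi_h$. Given $s_h,o_h,b_h$, the terms containing $z$ cancel in the mean of $m_h+\langle\xi_{h+1},\psi(s_{h+1})\rangle$. Gifts are nonnegative, and $\omega(s_h,o_h)$ has mean $1$ given $s_h$. So, with $\xi_{H+1}=0$ and against any state-aware opponent,
$$\mathbb E\big[m_h+\langle\xi_{h+1},\psi(s_{h+1})\rangle\big]\ge\mathbb E\langle\xi_h,\psi(s_h)\rangle-4.$$
Summing over $h$ gives $\mathbb E\sum_hm_h\ge\delta\Delta^2/(3d)-4H$. Hence $V^{\rm sec}\ge V_0+\epsilon$.

**Property (P2).** Now let $y_h$ follow the learner's actual controls. Let $\mathbb Q$ be the feedback process with independent uniform observations and rewards. Let $Z_h$ and $Z_h'$ be the likelihood ratios of the learner's history with respect to $\mathbb Q$, just before and just after $o_h$.

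We define the opponent inductively so that two invariants hold:

- Given the learner's history before $o_h$, the state has law $\mu[\delta y_h/Z_h]$.
- Each observation or reward multiplies the likelihood ratio by a factor in $[1-\frac1{4H},1+\frac1{4H}]$. Hence the ratio stays at least $1/2$.

Both hold at the start. Suppose they hold before $o_h$. Since $\|\delta y_h/Z_h\|_1\le1/(4HS)$, the factor $Z_h'/Z_h=SP(o_h)$ lies in the required interval.

For $h<H$, the opponent uses the mean $\bar z=\delta y_h/Z_h'$. By Lemma A.2(i), under a truthful report the first term of $m_h$ has posterior mean
$$\langle\theta,\bar z\rangle-4Z_h/Z_h'.$$
Lemma A.2(ii) applies, because $S\mu(s)\in[\frac34,\frac54]$ and $\langle\theta,\psi\rangle-4\in[-5,-3]$. So a false report lowers this mean by an amount in $[0,5/\rho]$. She sets $\bar\gamma(a)$ equal to that amount.

For every learner action, $m_h$ then has posterior mean
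$$\bar m_h=\frac{\delta\langle\zeta_{h,c},y_h\rangle-4Z_h}{Z_h'},\qquad|\bar m_h|\le7.$$
Put $\chi=1+(2r-1)\lambda\bar m_h$. Averaging (13), the law of $(r,s')$ given the learner's history and action is
$$\tfrac12\,\chi\;\mu\big[M_{h,c}\bar z/\chi\big](s').$$
Thus $Z_{h+1}=\chi Z_h'$ with $|\chi-1|\le7\lambda\le1/(4H)$, and the next state has law $\mu[\delta y_{h+1}/Z_{h+1}]$. This completes the induction.

At step $H$, she compensates false reports in the same way. She also adds $\delta(-W)_+/Z_H'\le1$ to every gift. By (11),
$$\bar m_H=\frac{\delta|x_H|^2/(3d)+\delta W_+-4Z_H}{Z_H'}.$$
Define the reference process by deleting $W_+$, and label each history by $x_H$. The reference does not depend on $x^*$. The two means of the last reward lie in $[\frac14,\frac34]$ and differ by $\beta W_+/Z_H'\le2\epsilon$. So (P2) holds.

Finally, in the reference process, a change of measure and (11) give
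$$\mathbb E\sum_h\bar m_h=\delta\,\mathbb E_{\mathbb Q}\Big[\sum_{h<H}\langle\zeta_{h,c_h},y_h\rangle+\frac{|x_H|^2}{3d}\Big]-4\sum_h\mathbb E_{\mathbb Q}Z_h=-4H.$$
So every policy earns exactly $V_0$ there. Equation (12), with $d=S-2$, proves the bound. If $T\le2^S$, then $H\le4S$ and $T^{-2/(S+2)}\ge1/4$, which gives the last claim. ∎

## D Proof of Theorem 3

**The game.** The states and observations are $\pm1$, and the initial state is uniform. The secret is $x^*\in\{0,1\}^n$. Set $\delta=1/(100n^2)$ and $\lambda=\rho/(200n)$.

A *message* is a pair $j=(i,z)\in\{1,\dots,n\}\times\{0,1\}$. Assign the messages distinct values $u_j\in\{\delta,2\delta,\dots,2n\delta\}$. Define an update rule by
$$U_h((i,z),c)=\begin{cases}(i,c)&\text{if }i=h,\\(i,z)&\text{otherwise.}\end{cases}$$

The learner plays a report $\hat o$ and a bit $c$. The opponent plays a message $j=(i,z)$ and a gift bit $\gamma$. For $h\le n$, the next state is drawn with mean $u_{U_h(j,c)}$. Independently, the reward is Bernoulli with mean $\frac12+\lambda m_h$, where
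$$m_h=\underbrace{\mathbf 1\{h>1\}\,\omega(s,\hat o)\big((s-u_j)^2-2\big)}_{\text{score}}+\underbrace{\mathbf 1\{h\le n\}\big(1+u^2_{U_h(j,c)}\big)}_{\text{rebate}}+\underbrace{\mathbf 1\{h=H\}\,\tfrac{\delta^2}2\max\{\mathbf 1\{z=x_i^*\},\gamma\}}_{\text{bonus}}.$$
We have $0<u_j\le1/(50n)$ and $|m_h|\le2/\rho$.

**The Nash value.** Let the learner report truthfully and play $c_h=x_h^*$ for $h\le n$. Fix a deterministic observation-based opponent and a step $h>1$. Condition on her information before $o_h$.

The state then has mean $u_{j'}$, where $j'=U_{h-1}(j_{h-1},c_{h-1})$. Her next message is a function $j(o_h)$. By Lemma A.2(i), the expected score at step $h$ plus the rebate at step $h-1$ equals
$$\frac12\sum_{o}\big(u_{j'}-u_{j(o)}\big)^2\ \ge\ \frac{\delta^2}2\Pr\big(j(o_h)\ne j'\big).\tag{14}$$
If she never departs from $j'$, her last message has the form $(i,x_i^*)$, and the bonus is $\delta^2/2$. Summing (14) over the steps therefore gives $\mathbb E\sum_hm_h\ge\delta^2/2$. Hence
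$$V^{\rm Nash}\ge\frac H2+\frac{\lambda\delta^2}2.$$

**The opponent.** In each episode, she draws $i$ uniformly and starts with the message $(i,0)$. Afterwards she always plays $j'$. Condition on $i$ and on the history before $o_h$. By Lemma A.2(ii) and (14), the score plus the preceding rebate has mean at most $0$, whatever the learner reports.

Given $i$ and the learner's past, each observation and each reward takes either value with probability in $\frac12[1-\frac1{50n},1+\frac1{50n}]$. The history up to $o_H$ contains at most $3n$ such variables. So its likelihoods under any two values of $i$ have ratio at least
$$\Big(1-\frac1{25n}\Big)^{3n}\ge\frac34.$$
Each $i$ therefore has posterior probability at least $3/(4n)$.

Call an episode *far* if $(c_1,\dots,c_n)$ differs from $x^*$ in at least $n/3$ places. In a far episode, the posterior probability of $z=x_i^*$ is at most $3/4$. The opponent draws $\gamma$, independently of $i$ and $s_H$ given the learner's history, so that $\max\{\mathbf 1\{z=x_i^*\},\gamma\}$ has posterior mean exactly $3/4$. In other episodes she plays $\gamma=0$.

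**The regret.** Consider the reference process in which this posterior mean is always $3/4$. It does not depend on $x^*$. It agrees with the actual process until the last reward of the first episode that is not far.

Draw $x^*$ uniformly. By Hoeffding's inequality and a union bound, some episode fails to be far with probability at most $Te^{-n/18}\le1/2$. The expected reward in each episode is therefore at most
$$\frac H2+\frac78\cdot\frac{\lambda\delta^2}2.$$
So for some $x^*$, the regret is at least $\lambda\delta^2T/16=\Omega(\rho T/n^5)$. ∎
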